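# Accidental Bias of Adaptive Randomization in Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Li and Hu proposed a biased coin procedure that assigns treatments to the nodes of a growing network so as to balance their neighborhoods. We ask how well this procedure randomizes once the network is given. The classical measure is Efron's accidental bias, the largest eigenvalue of the covariance matrix of the assignments, which is bounded for Efron's own coin. We prove that it is unbounded for the network procedure. On an Erdős–Rényi graph of any fixed density, or on a Gaussian network, it is almost surely asymptotic to $\Lambda_1n^{\alpha}$ with $0<\Lambda_1<\infty$. The exponent is an explicit function of the biasing probability $b$, and $\alpha\approx0.448$ when $b=0.95$. The $j$-th eigenvalue is asymptotic to $\Lambda_jn^\alpha$, where $\Lambda_j=j^{-\alpha+o(1)}$. For Gaussian networks, and for densities with $p(1-p)\le1/6$, we also prove that no sequential pairwise design with the same bound on its coin can match the limiting imbalance and keep the accidental bias bounded. We find the exact exponent of this trade-off, and attain it by starting the experiment with fair coins.

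## 1. Introduction

A treatment allocation should balance the factors that the experimenter has modeled, and it should protect against those that were left out. Efron [3] measured the second property by the *accidental bias*, the largest eigenvalue of the covariance matrix of the assignment signs. For his biased coin with probability $b$, Steele [12] computed this eigenvalue in the stationary regime. Markaryan and Rosenberger [11] conjectured that it equals $2b$ in finite samples, and the preprint [17] proves this. The effect of interim balance requirements is studied in [18]. The same eigenvalue measures robustness in the Gram–Schmidt walk design [6]; see [1] for online designs with similar aims. For covariate-adaptive procedures, the variance inflation of a fixed function of the covariates is studied in [15].

Zhou, Li and Hu [16] brought biased coins to the network-correlated outcome model of Basse and Airoldi [2]. Subjects arrive in pairs together with their edges to earlier subjects, and the coin favors the assignment with the smaller neighborhood imbalance. They showed that on random networks this improves on random assignment by a constant factor. Related network designs appear in [10, 14]. In [16, Remark 1], a probability $b<1$ is recommended because otherwise the network determines the allocation. It is natural to ask how much protection this choice provides. We know of no earlier result on the accidental bias of the procedure.

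We show that the accidental bias grows like $n^\alpha$ for every $b\in(1/2,1)$, and we compute $\alpha$. The cause is that the procedure amplifies its early coin tosses. Two runs on the same network that agree slightly more than half the time have correlated imbalance vectors, so they tend to treat the next pair alike. We also show that any sequential design with nearly the same imbalance has the same feedback.

The proof extends the Lyapunov function approach of [16] from scalars to operators. We regard each assignment as a vector in the $L^2$ space of the coin tosses, and show that the Gram operators of the assignments and of the imbalances follow a linear recursion up to small errors. The exponent is an eigenvalue of a $2\times2$ drift matrix, as in generalized Pólya urns [7]. The comparison of two runs in one environment is the replica idea from spin glass theory. Our lower bound uses a constraint on the Euclidean norm of the drift, which is also central in online vector balancing [5, 8].

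Section 2 describes the model. Section 3 treats the procedure of [16], and Section 4 treats general sequential designs. Section 5 lists values of the exponents, Section 6 concludes, and Section 7 contains the proofs.

We write $\|\cdot\|$ for the Euclidean, Hilbert space or operator norm, and $\|\cdot\|_{S_q}$ for the Schatten $q$-norm. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $\preceq$ is the semidefinite order. The upper-left $i\times i$ block of $A$ is $A^{(i)}$.

## 2. Model Assumptions

Let $A$ be an infinite symmetric array with $A_{ii}=1$ and i.i.d. entries above the diagonal. We consider the two models of [16], with fixed parameters.

- *Erdős–Rényi:* $A_{ij}\sim\mathrm{Bernoulli}(p)$ with $0<p<1$. We put $\sigma^2=p(1-p)$.
- *Gaussian:* $A_{ij}\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$.

There are $n=2N$ subjects. Subject $i$ receives treatment $T_i\in\{0,1\}$, and we put $x_i=1-2T_i$. The members of a pair receive different treatments, so $x_{2m-1}=-x_{2m}=:\xi_m$. The imbalance measurement is
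$$I_{2m}=\|A^{(2m)}x_{1:2m}\|.$$

A *sequential design* draws $\xi_m$ with a probability that depends only on $A^{(2m)}$, on $\xi_1,\dots,\xi_{m-1}$, and possibly on $n$. It is a *$b$-design* if this probability always lies in $[1-b,b]$. Fix $b\in(1/2,1)$. The *adaptive design with burn-in $\ell\ge1$* is the following $b$-design.

1. The signs $\xi_1,\dots,\xi_\ell$ are independent and uniform.
2. For $m>\ell$, the sign $\xi_m$ takes the value giving the smaller $I_{2m}$ with probability $b$. Ties are broken by a fair coin.

The procedure of [16] is the case $\ell=1$, and the random design is the case $\ell=N$. Our object of study is
$$\Sigma_n=\mathbb E\big[x_{1:n}x_{1:n}^\top\,\big|\,A\big].$$
For the adaptive designs this is the conditional covariance matrix, by the symmetry $x\to-x$. The accidental bias is $\lambda_1(\Sigma_n)$. It equals 2 for the random design.

**Remark 1 (Omitted terms).** Add to the outcome model of [16] a term $y$, which may depend on the network and the order of arrival:
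$$X_i=\mu_0(1-T_i)+\mu_1T_i+(A^{(n)}Z)_i+\varepsilon_i+y_i .$$
Here the $Z_i$ and $\varepsilon_i$ are independent centered normal variables with variances $\sigma_Z^2$ and $\sigma_\varepsilon^2$. The estimator $W=\frac2nx^\top X$ satisfies
$$\mathbb E\big[(W-\mu_0+\mu_1)^2\mid A\big]=\frac{4\sigma_Z^2}{n^2}\mathbb E[I_n^2\mid A]+\frac{4\sigma_\varepsilon^2}{n}+\frac4{n^2}y^\top\Sigma_ny .$$
For given $\|y\|$, the largest value of the last term is $4\lambda_1(\Sigma_n)\|y\|^2/n^2$.

## 3. Theoretical Properties of the Adaptive Design

Let $\theta$ and $\alpha$ be the positive solutions of
$$\frac{\theta^2}{1+\theta}=\frac{(2b-1)^2}{\pi},\qquad \alpha^2+(1+2\theta-2\theta^2)\,\alpha-2\theta^2=0. \tag{3.1}$$

**Theorem 1.** *In either network model, apply the adaptive design with $\ell=1$ and $b\in(1/2,1)$. There are random variables $\Lambda_1\ge\Lambda_2\ge\cdots$, determined by $A$, such that almost surely $0<\Lambda_j<\infty$ for all $j$,*
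$$\max_{j\le n}\big|\lambda_j(\Sigma_n)-\Lambda_jn^{\alpha}\big|=O(n^{\alpha/2+\epsilon})\quad\text{for every }\epsilon>0,$$
*and*
$$\Lambda_j=j^{-\alpha+o(1)}\quad\text{as }j\to\infty .$$
*Moreover, $\lambda_1(\Sigma_n)/n^\alpha\to\Lambda_1$ in $L^q$ for every $q<\infty$.*

**Remark 2.** In Remark 1, the adaptive design gains a constant over the random design in the first term. The network term $A^{(n)}Z$ has expected squared norm of order $n^2$. By Theorem 1, an omitted term with squared norm of order only $n^{2-\alpha}$ can cancel the whole gain.

**Remark 3.** The effect disappears if one averages over the network. Exchanging the labels within pair $m$ preserves the law of $A$, reverses $\xi_m$, and leaves the other signs unchanged. Hence the signs are unconditionally independent and uniform. Theorem 1 describes repeated randomization on one network, which is the setting of design-based inference.

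## 4. Discussion on General Sequential Designs

A burn-in reduces the accidental bias at a small cost in balance.

**Theorem 2.** *In either network model, let $b\in(1/2,1)$, $1\le\ell\le N$ and $\epsilon>0$. The adaptive design with burn-in $\ell$ satisfies*
$$\Big|\frac{\mathbb E[I_n^2]}{\sigma^2n^2}-\frac1{1+\theta}\Big|\le C\Big(\frac\ell n\Big)^{2+\theta}+Cn^{-1/2+\epsilon},\qquad \mathbb E[\lambda_1(\Sigma_n)]\le C\ell^{\epsilon}\Big(\frac n\ell\Big)^{\alpha},$$
*where $C$ does not depend on $n$ or $\ell$.*

No other $b$-design achieves a better exponent in this exchange.

**Theorem 3.** *Suppose the network is Gaussian, or Erdős–Rényi with $p(1-p)\le1/6$. Let $b\in(1/2,1]$. There is $c>0$ such that, for every even $n$, every $\delta\in[n^{-1/2},1]$ and every $b$-design,*
$$\frac{\mathbb E[I_n^2]}{\sigma^2n^2}\le\frac1{1+\theta}+\delta\quad\Longrightarrow\quad \mathbb E[\lambda_1(\Sigma_n)]\ge c\,\delta^{-\alpha/(2+\theta)} .$$

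For these networks, every sequence of $b$-designs with the limiting imbalance of the procedure of [16] therefore has $\mathbb E[\lambda_1(\Sigma_n)]\to\infty$. If $b<1$ and $\delta=n^{-\gamma}$ with $0<\gamma<1/2$, the smallest expected accidental bias under the constraint of Theorem 3 is
$$n^{\gamma\alpha/(2+\theta)+o(1)} .$$
By Theorem 2, this is attained by taking $\ell$ to be a small constant multiple of $n\delta^{1/(2+\theta)}$. The condition on $p$ holds for $p\le0.21$, which covers the Erdős–Rényi densities simulated in [16].

## 5. Numerical Values

The following values are computed from (3.1). None depends on $p$ or $\sigma$.

| $b$ | $\theta$ | imbalance ratio $1/(1+\theta)$ | $\alpha$ | $\alpha/(2+\theta)$ |
|---|---|---|---|---|
| $2/3$ | 0.207 | 0.829 | 0.061 | 0.028 |
| 0.75 | 0.325 | 0.755 | 0.134 | 0.058 |
| 0.85 | 0.481 | 0.675 | 0.262 | 0.106 |
| 0.95 | 0.653 | 0.605 | 0.448 | 0.169 |
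| $\uparrow1$ | 0.745 | 0.573 | 0.570 | 0.208 |

The experiments in [16] use $b=0.85$ and $b=0.95$. The growth exponent is discontinuous at $b=1$. There a Gaussian network determines $x$ up to sign, so $\lambda_1(\Sigma_n)=n$.

## 6. Conclusion

On a growing random network, a biased coin with any fixed bias has polynomially large accidental bias. For the networks of Theorem 3, unbounded accidental bias is the price of asymptotically optimal sequential balance, and a burn-in attains the best exponent in the trade-off.

We have not removed the factor $\ell^\epsilon$ from Theorem 2, so we do not prove that a burn-in of proportional length gives bounded accidental bias. We also leave open Theorem 3 for $p(1-p)>1/6$, and the sparse case $p\to0$.

## 7. Appendix: Proofs

### 7.1. Setting

Put $\beta=2b-1$, $\kappa=\beta/\sqrt\pi$ and $\rho=(1+\theta)^{-1/2}=\kappa/\theta$. Let $\alpha'<0$ be the other root of the second equation in (3.1). For $\gamma>0$, let $a(\gamma)$ be the positive solution of
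$$\gamma=\frac{a(a+1+2\theta)}{a+1}. \tag{7.1}$$
The function $a(\gamma)$ is continuous and increasing, with $a(2\theta^2)=\alpha$ and $a(1+\theta)=1$. Since $1/\pi<9/28$, we have $\theta<3/4$. Hence $2\theta^2<\frac23+\frac45\theta$, which gives $\alpha<2/3$.

We use a moment version of the notation of [4]. We write $X_m\prec y_m$, or $X_m=O_\prec(y_m)$, if $\|X_m\|_{L^q}\le C_{q,\epsilon}m^\epsilon y_m$ for all $q<\infty$ and $\epsilon>0$, uniformly in $m$ and $\ell$. This relation is preserved by sums, products, conditional expectations, and maxima of polynomially many terms. It implies that the event $|X_m|>m^\epsilon y_m$ is *negligible*, meaning that its probability is $O(m^{-D})$ for every $D$. By Burkholder's inequality, a martingale with $m$ increments of size $O_\prec(y)$ has maximum $O_\prec(y\sqrt m)$.

Let $M_{ij}=(A_{ij}-\mathbb EA_{12})/\sigma$. By [13, Corollary 4.4.8],
$$\mathbb P\big(\|M^{(2m)}\|>C(\sqrt m+t)\big)\le4e^{-t^2}\qquad(t>0). \tag{7.2}$$
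Put $S_m=M^{(2m)}x_{1:2m}$. The entries of $x_{1:2m}$ sum to zero, so $I_{2m}=\sigma\|S_m\|$. By (7.2), $\|S_m\|/m$ has bounded moments of all orders under every design.

In the step from $m$ to $m+1$ we abbreviate $x=x_{1:2m}$, $S=S_m$ and $\xi=\xi_{m+1}$, and define
$$Y_i=M_{i,2m+1}-M_{i,2m+2}\quad(i\le2m),\qquad h=\frac{1-A_{2m+1,2m+2}}\sigma,\qquad g=Y^\top(S+hx),$$
$$u=\sum_{i\le2m}M_{i,2m+1}x_i,\qquad u'=\sum_{i\le2m}M_{i,2m+2}x_i .$$
The $Y_i$ are i.i.d. and symmetric with variance 2, and they are independent of $h$ and of the past. We have $S_{m+1}=(S+\xi Y,\ u+\xi h,\ u'-\xi h)$. If tildes denote a second run on the same network, then
$$S_{m+1}^\top\tilde S_{m+1}=S^\top\tilde S+\xi\tilde g+g\tilde\xi+(\|Y\|^2+2h^2)\,\xi\tilde\xi+u\tilde u+u'\tilde u'. \tag{7.3}$$
Take the two runs equal. It follows that in an adaptive step, $\xi$ has mean $-\beta\operatorname{sgn}g$ given the network and the past, where $\operatorname{sgn}0=0$.

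We realize the randomization as follows. The *coins* are independent uniform variables $\omega=(U_{m,j})_{1\le j\le m}$ on $[0,1]$. Independently, let $J_m$ be uniform on $\{1,\dots,m\}$. We set $\xi_m=1$ exactly when $U_{m,J_m}$ is below the prescribed probability. We call $(A,J)$ the *environment*. The law of $x$ given the environment does not depend on $J$; the extra coins serve only to simplify Step 3 below.

Let $\mathcal F_m=\sigma(A^{(2m)},J_1,\dots,J_m)$. We use two conditional expectations:

- $\mathbb E_m$ is conditional on $\mathcal F_m$ and on all the coins;
- $\bar{\mathbb E}_m$ is conditional on $\mathcal F_m$ and on the coins of the first $m$ stages.

Put $v_m=\bar{\mathbb E}_m[\xi Y]$.

For a fixed environment, each $x_i$ and each coordinate $S_{m,i}$ is an element of $\mathcal H=L^2(d\omega)$. Let $f\otimes f'$ be the operator on $\mathcal H$ with kernel $f(\omega)f'(\tilde\omega)$. Define the $\mathcal F_m$-measurable operators
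$$K_m=\sum_{i\le2m}x_i\otimes x_i,\qquad P_m=\frac1m\sum_{i\le2m}S_{m,i}\otimes S_{m,i},\qquad L_m^a=K_m+\frac a2P_m,\qquad L_m=L_m^\alpha .$$
Since $\Sigma_{2m}$ is the Gram matrix of the $x_i$, it has the same nonzero eigenvalues as $K_m$. The range of $L_m$ lies in the span of $\xi_1,\dots,\xi_m$, and
$$0\preceq K_m\preceq L_m\preceq\big(1+\|M^{(2m)}\|^2/m\big)K_m,\qquad \operatorname{tr}K_m=2m. \tag{7.4}$$
Writing $\Delta$ for the increment from $m$ to $m+1$, we obtain from (7.3)
$$\begin{aligned}\Delta K&=2\,\xi\otimes\xi,\\ (m+1)\Delta P&=-P_m+\xi\otimes g+g\otimes\xi+(\|Y\|^2+2h^2)\,\xi\otimes\xi+u\otimes u+u'\otimes u'.\end{aligned} \tag{7.5}$$

### 7.2. Proof of Theorem 1

Steps 1 to 5 hold for every burn-in $\ell$, and their conclusions concern $m\ge\ell$.

**1. One run.** Let $s(t)=2t$ for $t\le\ell$, and let $s$ solve $(s^2)'=8t-4\kappa s$ for $t\ge\ell$. The function $2\rho t$ solves the same equation, so $2\rho t\le s(t)\le2t$. For $t\ge\ell$, the difference $d=s^2-4\rho^2t^2$ satisfies $d'=-4\kappa d/(s+2\rho t)$. This gives successively $d\le4\ell^2$, then $s=2\rho t+O(\ell^2/t)$, and then $d'/d=-\theta/t+O(\ell^2/t^3)$. With $s_m=s(m)$ and $\theta_m=2\kappa m/s_m$, we obtain
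$$0\le s_m^2-4\rho^2m^2\le C\ell^2(\ell/m)^\theta,\qquad0\le\theta-\theta_m\le C\ell/m. \tag{7.6}$$

Given the past and $h$, the increment $\xi Y_i$ of coordinate $i$ has mean zero during the burn-in, and mean $-\beta\mathbb E[Y_i\operatorname{sgn}g]$ afterwards. As a function of $Y_i$, $\operatorname{sgn}g$ is monotone in the direction of the sign of $S_i+hx_i$. So this drift points weakly towards zero whenever $|S_i|>|h|$. Each coordinate is created with size $O_\prec(\sqrt m)$. Lemma 1, with $H$ the largest $|h|$ up to time $m$, gives $\|S_m\|_\infty\prec\sqrt m$.

Lemma 2(a) implies $\mathbb E|Y^\top y|=\frac2{\sqrt\pi}\|y\|+O(\|y\|^\epsilon\|y\|_\infty^{1-\epsilon})$ for every fixed $y$. Hence, by (7.3), for all $k\ge1$,
$$\bar{\mathbb E}_k\,\Delta\big(\|S_k\|^2-s_k^2\big)=-4\kappa\big(\|S_k\|-s_k\big)\mathbf 1_{\{k\ge\ell\}}+O_\prec(\sqrt k).$$
The increments are $O_\prec(k)$. Lemma 1 with $H=0$ gives $\|S_m\|^2-s_m^2\prec m^{3/2}$, and therefore
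$$\big|\|S_m\|-s_m\big|\prec\sqrt m. \tag{7.7}$$

Let $w=(S+hx)/\|S+hx\|$, with $w=0$ on the negligible event where the denominator vanishes. Put $G=Y^\top w/\sqrt2$, so that $\operatorname{sgn}G=\operatorname{sgn}g$. The bounds above, followed by Lemma 2(a) conditionally on $h$, give
$$\|w-S/s_m\|\prec m^{-1/2},\qquad\|w\|_\infty\prec m^{-1/2},\qquad\|v_m+\theta_mS/m\|\prec m^{-1/2}. \tag{7.8}$$

**2. Two runs.** Take two runs with independent coins in the same environment, and let $r=w^\top\tilde w$. We claim that
$$|r|\prec m^{-1/3}. \tag{7.9}$$
Put $\hat K_m=x^\top\tilde x$, $\hat P_m=S^\top\tilde S/m$ and $c_m=\bar{\mathbb E}_m[\xi\tilde\xi]=\beta^2\bar{\mathbb E}_m[\operatorname{sgn}G\operatorname{sgn}\tilde G]$. By (7.3) and (7.8),
$$\bar{\mathbb E}_m\Delta\hat K=2c_m,\qquad\bar{\mathbb E}_m\Delta\hat P=4c_m+\frac{2\hat K_m-(1+2\theta_m)\hat P_m}{m}+O_\prec(m^{-1/2}),$$
and both increments are $O_\prec(1)$. Since $s_m\ge2\rho m$, we also have
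$$|r|\le(1+\theta)\frac{|\hat P_m|}{4m}+O_\prec(m^{-1/2}). \tag{7.10}$$
At time $\ell$ the signs are uniform and independent of $M$. So Khinchin's inequality and (7.2) give $|\hat K_\ell|+|\hat P_\ell|\prec\sqrt\ell$.

Suppose that, for some constant $\gamma>0$,
$$|c_m|\le\gamma\frac{|\hat P_m|}{4m}+O_\prec(m^{-1/2}). \tag{7.11}$$
Subtract from $\hat K$ and $\hat P$ their martingale parts accumulated since time $\ell$, which are $O_\prec(\sqrt m)$. Call the results $K^\circ$ and $P^\circ$. For $m\ge3$ we have $1+2\theta_m\le m$, and so
$$\begin{aligned}|K^\circ_{m+1}|&\le|K_m^\circ|+\frac{\gamma}{2m}|P_m^\circ|+O_\prec(m^{-1/2}),\\ |P^\circ_{m+1}|&\le\Big(1+\frac{\gamma-1-2\theta_m}m\Big)|P_m^\circ|+\frac2m|K_m^\circ|+O_\prec(m^{-1/2}).\end{aligned}$$
Let $a=a(\gamma)$ and $y_m=|K^\circ_m|+\frac a2|P_m^\circ|$. By (7.1) and (7.6),
$$y_{m+1}\le(1+a/m+C\ell/m^2)\,y_m+O_\prec(m^{-1/2}).$$
Thus (7.11) implies $|\hat P_m|\prec m^{\max\{a(\gamma),1/2\}}$.

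We apply this twice. First, we have $|c_m|\le\beta\,\bar{\mathbb E}_m|r|+O_\prec(m^{-1/2})$. When $|r|\le\beta$ this follows from Lemma 2(b) and $\frac2\pi|\arcsin r|\le|r|$. When $|r|>\beta$ it follows from $\beta^2\le\beta|r|$. So (7.11) holds with $\gamma=\beta(1+\theta)$, for which $a(\gamma)<1$. By (7.10), the event $|r|>r_0$ is then negligible for every fixed $r_0>0$.

Second, we use Lemma 2(b) for $|r|\le r_0$ with $r_0$ small. It gives (7.11) for every $\gamma>\frac2\pi\beta^2(1+\theta)=2\theta^2$. Since $a(2\theta^2)=\alpha<2/3$, (7.9) follows.

**3. Linearization of the assignment.** For an $\mathcal H$-valued function $f$ of the environment, put $[f]=\|\mathbb E_m f\otimes f\|^{1/2}$. This is a seminorm, and $\|\mathbb E_mf\otimes f'\|\le[f][f']$. Let $z=Y^\top S/m$. We claim that
$$\xi=-\frac{\theta_m}2z+\zeta,\qquad[\zeta]\prec m^{-1/2}. \tag{7.12}$$
Fix a small $\epsilon>0$, and take $\psi_0,\psi_1$ from Lemma 2 with $\eta=m^{-1/2+\epsilon}$. Then
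$$\zeta=(\xi+\beta\operatorname{sgn}G)-\beta\psi_0(G)-\beta\psi_1(G)+\kappa Y^\top(S/s_m-w).$$

Let $\nu_j$ be the value of the first term when $J_{m+1}=j$. It depends only on the earlier coins and on $U_{m+1,j}$, and its integral over $U_{m+1,j}$ is zero. Hence $\nu_1,\dots,\nu_{m+1}$ are orthogonal in $\mathcal H$, and each has norm at most 1. Averaging $\nu_j\otimes\nu_j$ over $j$ gives $[\xi+\beta\operatorname{sgn}G]^2\le1/(m+1)$.

For each remaining term $f$, we bound $[f]^2$ by the Hilbert–Schmidt norm, which is the $L^2(d\omega\,d\tilde\omega)$ norm of the kernel $\mathbb E_m[f(\omega)f(\tilde\omega)]$. For the last term the kernel is $O_\prec(m^{-1})$ by (7.8). For $\psi_0(G)$ and $\psi_1(G)$, condition on $h$. Lemma 2(c) applies with $r_0=1/2$ outside a negligible event, and on that event the conditional kernel is bounded by a constant. By (7.9), these kernels are $O_\prec(m^{-1+3\epsilon})$. Jensen's inequality transfers the bounds to the Hilbert–Schmidt norms. As $\epsilon$ is arbitrary, (7.12) follows.

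**4. Drift and variance of the operators.** Let $a\in\{\alpha,\alpha'\}$ and $D_m^a=\Delta L^a-\mathbb E_m\Delta L^a$. Let $B$ be an $\mathcal F_m$-measurable self-adjoint operator with $\|B\|\le1$, and put $Q_m=1+\|BL_mB\|$. Below, $R_m$ denotes an $\mathcal F_m$-measurable variable that does not depend on $B$, satisfies $R_m\prec1$, and may change between lines. By (7.4), $Q_m\le R_mm$. We claim that
$$\Big\|B\Big(\mathbb E_m\Delta L^a-\frac amL_m^a\Big)B\Big\|\le\frac{R_m\sqrt{Q_m}}m+\frac{C\ell Q_m}{m^2}, \tag{7.13}$$
$$\|\mathbb E_m(BD_m^aB)^2\|\le\frac{R_mQ_m}m,\qquad\|D_m^a\|_{S_1}\prec1. \tag{7.14}$$

We have exactly $\mathbb E_mz\otimes z=2P_m/m$ and $\mathbb E_mu\otimes u=\mathbb E_mu'\otimes u'=K_m$. Also $[g/m-z]=[hY^\top x/m]\le Cm^{-1/2}$. Together with (7.12), this shows that every
$$f\in\mathcal V:=\{\xi,\ g/m,\ u/\sqrt m,\ u'/\sqrt m\}$$
satisfies $[Bf]^2\le R_mQ_m/m$. Each of them also satisfies $\|f\|\prec1$. Expanding by (7.12), we find that the operators
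$$B\Big(\mathbb E_m\xi\otimes\xi-\frac{\theta_m^2}{2m}P_m\Big)B\quad\text{and}\quad B\Big(\mathbb E_m\xi\otimes\frac gm+\frac{\theta_m}mP_m\Big)B$$
have norm at most $R_m\sqrt{Q_m}/m$.

If $0\le\Gamma\prec1$ is a scalar function of the environment and $f\in\mathcal V$, then
$$\mathbb E_m[\Gamma f\otimes f]\preceq R_m\big(\mathbb E_mf\otimes f+m^{-1}\mathrm{Id}\big). \tag{7.15}$$
Indeed, splitting on the event $\Gamma\le m^\epsilon$ shows that the smallest admissible $R_m$ is $O_\prec(m^\epsilon)$ for every $\epsilon$. Apply this with $\Gamma=\big|\|Y\|^2+2h^2-4m\big|/\sqrt m$. Replacing $\|Y\|^2+2h^2$ by $4m$ in (7.5) then changes $B(\mathbb E_m\Delta P)B$ by at most $R_mQ_mm^{-3/2}\le R_m\sqrt{Q_m}/m$. Replacing $m+1$ by $m$ costs no more. So, after compression by $B$ and up to errors of this size,
$$\mathbb E_m\Delta K=\frac{\theta_m^2}mP_m,\qquad\mathbb E_m\Delta P=\frac{2K_m+(2\theta_m^2-2\theta_m-1)P_m}m .$$
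Now (7.13) follows from (7.6) and the quadratic equation in (3.1).

By (7.5), $X=\Delta L^a+aP_m/(2m+2)$ is a sum of boundedly many terms $\Gamma f\otimes f'$ with $|\Gamma|\prec1$ and $f,f'\in\mathcal V$. This gives the trace norm bound. It also gives $X^2\preceq C\sum\Gamma^2\|f'\|^2f\otimes f$. Since $\mathbb E_m(BD^a_mB)^2\preceq B(\mathbb E_mX^2)B$, the variance bound follows from (7.15).

**5. Propagation.** Let $\pi_t=\prod_{k=1}^{t-1}(1+\alpha/k)$, so that $\pi_t=c_\alpha t^\alpha(1+O(1/t))$ with $c_\alpha>0$. Put $\pi_{m,t}=\pi_t/\pi_m$. Let $B$ be as in Step 4, and suppose that $\|BL_mB\|\prec\lambda$ for a number $\lambda\ge1$. We claim that
$$\sup_{t\ge m}\frac{\|BL_tB\|}{\pi_{m,t}}\prec\lambda, \tag{7.16}$$
and that, when $\ell=1$,
$$\sup_{t\ge m}\Big\|B\Big(\frac{L_t}{\pi_{m,t}}-L_m\Big)B\Big\|\prec\sqrt\lambda . \tag{7.17}$$
In both statements the parameter in $\prec$ is $m$.

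Fix a finite horizon $t_1$. Put $V_t=BL_tB/\pi_{m,t}$, $V^*=1+\max_{m\le t\le t_1}\|V_t\|$ and $d_k=BD_k^\alpha B/\pi_{m,k+1}$. Then $Q_k\le\pi_{m,k}(1+\|V_k\|)$, and (7.13) gives
$$\|V_t-V_m\|\le\Xi+C\ell\sum_{k=m}^{t-1}\frac{1+\|V_k\|}{k^2}, \tag{7.18}$$
where
$$\Xi=\sqrt{V^*}\sum_{k\ge m}\frac{R_k}{k\sqrt{\pi_{m,k}}}+\max_{m\le t\le t_1}\Big\|\sum_{k=m}^{t-1}d_k\Big\| .$$
Let $q>3/\alpha$. Interpolating between the operator norm and the trace norm in (7.14), we get for $m\le k<t_1$
$$\|\mathbb E_kd_k^2\|_{S_{q/2}}\le R_k\pi_{m,k}^{-2}(Q_k/k)^{1-2/q}\le R_kV^*\pi_{m,k}^{-1}k^{2/q-1}.$$
We have $\|R_k\|_{L^q}\le Ck^{1/q}$ and $\pi_{m,k}\ge c(k/m)^\alpha$. Hence
$$\Big\|\sum_{k\ge m}\frac{R_k}{k\sqrt{\pi_{m,k}}}\Big\|_{L^q}\le Cm^{1/q},\qquad\Big\|\sum_{k\ge m}\frac{R_kk^{2/q-1}}{\pi_{m,k}}\Big\|_{L^q}\le Cm^{3/q},\qquad\sum_{k\ge m}\mathbb E\|d_k\|_{S_q}^q\le Cm^2 .$$
Lemma 5 and the Cauchy–Schwarz inequality now give $\|\Xi\|_{L^q}\le Cm^{2/q}\|V^*\|_{L^q}^{1/2}$.

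Since $\sum_{k\ge m}\ell/k^2\le2$, Gronwall's inequality in (7.18) gives $V^*\le C(1+\|V_m\|+\Xi)$. As $\|V^*\|_{L^q}$ is finite, it follows that $\|V^*\|_{L^q}\le Cm^{4/q}\lambda$, uniformly in $t_1$. Since $q$ can be arbitrarily large, (7.16) holds, and $\Xi\prec\sqrt\lambda$. When $\ell=1$, the second term in (7.13) can be absorbed into the first. The sum in (7.18) is then absent, which proves (7.17).

**6. Convergence.** From now on $\ell=1$. Taking $m=1$ and $B=\mathrm{Id}$ in (7.16) shows that $\sup_t\|L_t\|/\pi_t$ has all moments. So $\|L_m\|\prec m^\alpha$. By (7.17) with $B=\mathrm{Id}$ and $\lambda=m^\alpha$, and the Borel–Cantelli lemma, $L_m/\pi_m$ converges almost surely in norm. Its limit is a compact operator $L_\infty\succeq0$, and
$$\|L_m-\pi_mL_\infty\|\prec m^{\alpha/2}.$$

For the other root, let $F_m=\sum_{k<m}D_k^{\alpha'}$. By (7.14), $\|\mathbb E_k(D_k^{\alpha'})^2\|_{S_{q/2}}\prec k^{\alpha-1+2/q}$. So Lemma 5 gives $\|F_m\|\prec m^{\alpha/2}$. By (7.13),
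$$L^{\alpha'}_{m+1}-F_{m+1}=(1+\alpha'/m)(L_m^{\alpha'}-F_m)+O_\prec(m^{\alpha/2-1}).$$
Since $\alpha'<0$, we obtain $\|L_m^{\alpha'}\|\prec m^{\alpha/2}$. Finally, $K_m=(\alpha L_m^{\alpha'}-\alpha'L_m)/(\alpha-\alpha')$. Thus
$$\|K_N-n^\alpha K_\infty\|\prec n^{\alpha/2},$$
where $K_\infty$ is a positive constant multiple of $L_\infty$. Put $\Lambda_j=\lambda_j(K_\infty)$. Weyl's inequality gives the convergence statements of the theorem. It remains to prove the asymptotics of $\Lambda_j$, which also imply positivity.

**7. Upper bound for $\Lambda_j$.** Fix $\epsilon>0$. Apply (7.17) with $\lambda=m^{4\epsilon}$ and $B=(\mathrm{Id}+L_m/\lambda)^{-1/2}$, for which $\|BL_mB\|\le\lambda$. Almost surely, for all large $m$, we have $\|B(\pi_mL_\infty-L_m)B\|\le m^{3\epsilon}$. Multiplying by $B^{-1}$ on both sides gives, for all large $m$,
$$\tfrac12L_m-m^{3\epsilon}\,\mathrm{Id}\preceq\pi_mL_\infty\preceq\tfrac32L_m+m^{3\epsilon}\,\mathrm{Id}. \tag{7.19}$$
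As $L_m$ has rank at most $m$, we get $\lambda_{m+1}(L_\infty)\le m^{3\epsilon}/\pi_m$. Hence $\Lambda_j\le j^{-\alpha+o(1)}$.

**8. Lower bound for $\Lambda_j$.** We use Lemma 3 and its notation. By (7.6) and (7.8), $|e_k|\prec k^{-1/2}$. By (7.4), $\tau_k\prec k$. So $\mathbb E_k\tau_{k+1}\ge(1+\alpha/k)\tau_k-O_\prec(k^{-1/2})$. The increments of $\tau_k$ are $O_\prec(1)$ by (7.5). With $t=\lceil m^{3/2}\rceil$, it follows that
$$\tau_t/\pi_{m,t}\ge2m-O_\prec(m^{3/4}).$$
Almost surely, then, $\tau_t\ge m\pi_{m,t}$ for all large $m$. Use the left side of (7.19) at time $t$, with $\epsilon<\alpha/9$. Since $\Pi$ has rank at most $m$, for all large $m$ we have
$$\sum_{i\le m}\lambda_i(L_\infty)\ge\operatorname{tr}(\Pi L_\infty)\ge\frac{\frac12m\pi_{m,t}-mt^{3\epsilon}}{\pi_t}\ge cm^{1-\alpha}.$$
Take $m=\lceil j^{1+\epsilon}\rceil$. By Step 7, the first $j$ terms contribute at most $j^{1-\alpha+o(1)}=o(m^{1-\alpha})$. Each other term is at most $\lambda_j(L_\infty)$. Hence $\lambda_j(L_\infty)\ge\frac c2m^{-\alpha}$ for large $j$. As $\epsilon$ is arbitrary, $\Lambda_j\ge j^{-\alpha-o(1)}$. ∎

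### 7.3. Proof of Theorem 2

The first bound follows from (7.6) and (7.7) at $m=N$. For the second, $\xi_1,\dots,\xi_\ell$ are orthonormal in $\mathcal H$, so $\|K_\ell\|=2$. By (7.2) and (7.4), $\|L_\ell\|\prec1$. Now (7.16) with $m=\ell$, $B=\mathrm{Id}$ and $\lambda=1$ gives
$$\mathbb E[\lambda_1(\Sigma_n)]\le\mathbb E\|L_N\|\le C\ell^\epsilon\pi_{\ell,N}\le C\ell^\epsilon(n/\ell)^\alpha. \qquad∎$$

### 7.4. Proof of Theorem 3

**1. A nearly optimal design has nearly the adaptive drift.** For a $b$-design and any unit vector $w$, Lemma 4 gives $v_t^\top w\le\beta\,\mathbb E|Y^\top w|\le2\kappa$. So $\|v_t\|^2\le4\kappa^2=4\theta^2\rho^2$. Put $e_t=v_t+\theta S_t/t$ and $\bar e_t=(\mathbb E\|e_t\|^2)^{1/2}$. Then
$$2v_t^\top S_t=\frac t\theta\big(\|e_t\|^2-\|v_t\|^2\big)-\frac\theta t\|S_t\|^2 .$$
By (7.3), $\mathbb E\,\Delta\|S_t\|^2=2\mathbb E[v_t^\top S_t]+8t+O(\sqrt t)$. Let $y_t=\mathbb E\|S_t\|^2-4\rho^2t^2$. Using $\rho^2(1+\theta)=1$, we obtain
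$$y_{t+1}\ge\Big(1-\frac\theta t\Big)y_t+\frac t\theta\bar e_t^{\,2}-C\sqrt t .$$
Iterating gives $y_N\ge cN^{-\theta}\sum_{t<N}t^{1+\theta}\bar e_t^{\,2}-CN^{3/2}$. By assumption $y_N\le4\delta N^2$ and $\delta\ge n^{-1/2}$. Therefore
$$\sum_{t<N}t^{1+\theta}\bar e_t^{\,2}\le C\delta N^{2+\theta}. \tag{7.20}$$

**2. This drift amplifies the early assignments.** Let $m=\lceil C_1N\delta^{1/(2+\theta)}\rceil$, where $C_1\ge1$ is a large constant. If $m>N$, then $\delta$ is bounded below, and the result follows from $\lambda_1(\Sigma_n)\ge1$. Otherwise, (7.20), the Cauchy–Schwarz inequality and $\delta\ge n^{-1/2}$ give
$$\sum_{t=m}^{N-1}\frac{\bar e_t}{\sqrt t}\le C\big(\delta N^{2+\theta}m^{-1-\theta}\big)^{1/2}\le\frac C{C_1}\sqrt m,\qquad\sqrt N\le\frac{2m}{C_1}.$$
Take $\tau_t$ from Lemma 3 and put $\bar\tau_t=\mathbb E\tau_t/\pi_{m,t}$. Taking expectations in that lemma gives
$$\bar\tau_{t+1}\ge\bar\tau_t-C\bar e_t\sqrt{\bar\tau_t/t}-Ct^{-1/2}.$$
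Let $\tau^*=\max_{m\le t\le N}\bar\tau_t$, which is at least $2m$. Sum the last inequality from a time at which the maximum is attained. If $C_1$ is large enough, we get
$$\bar\tau_N\ge\tau^*-\frac C{C_1}\big(\sqrt{m\tau^*}+m\big)\ge m .$$
Since $\tau_N\le m\|L_N\|$, this gives $\mathbb E\|L_N\|\ge\pi_{m,N}\ge c\,\delta^{-\alpha/(2+\theta)}$. Finally, (7.2), (7.4) and $1\le\lambda_1(\Sigma_n)\le n$ imply $\mathbb E\|L_N\|\le C\,\mathbb E[\lambda_1(\Sigma_n)]$. ∎

### 7.5. Auxiliary Lemmas

**Lemma 1 (Restoring drift).** *Suppose that $z_{k+1}=z_k+d_k+\nu_k$ for $k_0\le k<m$, and that $d_kz_k\le0$ whenever $|z_k|>H$, where $H\ge0$. Then*
$$|z_m|\le|z_{k_0}|+H+\max_k|z_{k+1}-z_k|+2\max_k\Big|\sum_{j=k_0}^{k}\nu_j\Big| .$$

*Proof.* By symmetry, assume $z_m>H$. Let $k$ be the first index such that $z_k,\dots,z_m$ all exceed $H$. Either $k=k_0$, or $z_k\le H+|z_k-z_{k-1}|$. In both cases $z_m\le z_k+\sum_{j=k}^{m-1}\nu_j$. ∎

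**Lemma 2 (Signs of linear forms).** *Let $Y$ be as in Section 7.1, and let $0<\eta\le1$. There is a decomposition*
$$\operatorname{sgn}t=\sqrt{2/\pi}\,t+\psi_0(t)+\psi_1(t),\qquad|\psi_0(t)|\le C(1+|t|),\quad|\psi_1(t)|\le C,$$
*with the following properties. Let $w,\tilde w$ be any unit vectors with entries bounded by $\eta$ in absolute value. Put $G=Y^\top w/\sqrt2$, $\tilde G=Y^\top\tilde w/\sqrt2$ and $r=w^\top\tilde w$. For $\epsilon>0$ and $r_0<1$:*

*(a) $\big\|\mathbb E[Y\operatorname{sgn}G]-\frac2{\sqrt\pi}w\big\|\le C\eta^{1-\epsilon}$.*

*(b) If $|r|\le r_0$, then $\big|\mathbb E[\operatorname{sgn}G\operatorname{sgn}\tilde G]-\frac2\pi\arcsin r\big|\le C\eta$.*

*(c) If $|r|\le r_0$, then $|\mathbb E[\psi_i(G)\psi_i(\tilde G)]|\le C(|r|^3+\eta^{2-\epsilon})$ for $i=0,1$.*

*The constants depend only on $\epsilon$, $r_0$ and the law of $Y_1$.*

*Proof.* Let $\phi$ be the characteristic function of $Y_1/\sqrt2$. By symmetry there is $c_0>0$ such that, for $|t|\le2c_0$,
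$$\log\phi(t)=-t^2/2+O(t^4),\qquad\log\phi(t)\le-t^2/4,\qquad(\log\phi)'(t)=-t+O(|t|^3).$$
Put $\Omega=c_0/\eta$. Let $\varphi(s,t)=\prod_i\phi(sw_i+t\tilde w_i)$ be the characteristic function of $(G,\tilde G)$, and let $V=s^2+2rst+t^2$. On $[-\Omega,\Omega]^2$,
$$0<\varphi\le e^{-V/4},\qquad|\varphi-e^{-V/2}|\le C\eta^2(s^2+t^2)Ve^{-V/4}. \tag{7.21}$$

Fix a smooth even function $\chi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. Define
$$\psi(t)=\frac2\pi\int_0^\infty\chi(s/\Omega)\frac{\sin st}s\,ds,\qquad\psi_0(t)=\psi(t)-\sqrt{2/\pi}\,t,\qquad\psi_1=\operatorname{sgn}-\psi .$$
The function $\psi(t/\Omega)$ does not depend on $\Omega$. It is odd, tends to 1 at $+\infty$, and has a Schwartz derivative. Hence $|\psi_1(t)|\le C/(1+\Omega^2t^2)$.

Let $F(t)=\int_{-1}^1(1-|s|)e^{-|s|}e^{ist}ds$. This is a positive multiple of the convolution of the Fejér and Cauchy densities, so $F(t)\ge c/(1+t^2)$. Thus $|\psi_1(t)|\le CF(\Omega t)$. The first bound in (7.21) now gives
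$$\mathbb E|\psi_1(G)|\le C\eta,\qquad\text{and}\qquad\mathbb E|\psi_1(G)\psi_1(\tilde G)|\le C\eta^2\ \text{ if }|r|\le r_0. \tag{7.22}$$

For $0\le s\le\Omega$ we have $\mathbb E[Y_i\sin sG]=-\sqrt2(\log\phi)'(sw_i)\varphi(s,0)$. Integrating and using (7.21),
$$\mathbb E[Y_i\psi(G)]=\frac2{\sqrt\pi}w_i\big(1+O(\eta^2)\big). \tag{7.23}$$
For a unit vector $y$, the moments of $y^\top Y$ are bounded uniformly in $y$. So Hölder's inequality and (7.22) give $|\mathbb E[y^\top Y\,\psi_1(G)]|\le C\eta^{1-\epsilon}$. This proves (a).

Now let $|r|\le r_0$. We have
$$\mathbb E[\psi(G)\psi(\tilde G)]=\frac4{\pi^2}\int_0^\Omega\!\!\int_0^\Omega\chi(s/\Omega)\chi(t/\Omega)\frac{\varphi(s,-t)-\varphi(s,t)}{2st}\,ds\,dt .$$
The fraction equals $\mathbb E[\sin sG\sin t\tilde G]/(st)$, so it is bounded by 1, as is its Gaussian counterpart. The region $\min(s,t)\le\eta^3$ has area $O(\eta^2)$. Outside it, (7.21) shows that replacing $\varphi$ by $e^{-V/2}$ costs $O(\eta^{2-\epsilon})$. Removing the cutoffs from the Gaussian integral then costs $O(\eta^2)$. Expanding $\sinh$ in its power series gives
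$$\frac4{\pi^2}\int_0^\infty\!\!\int_0^\infty\frac{\sinh(rst)}{st}e^{-(s^2+t^2)/2}\,ds\,dt=\frac2\pi\arcsin r .$$
So $\mathbb E[\psi(G)\psi(\tilde G)]=\frac2\pi\arcsin r+O(\eta^{2-\epsilon})$. With (7.22), this proves (b). With (7.23), it gives
$$\mathbb E[\psi_0(G)\psi_0(\tilde G)]=\frac2\pi(\arcsin r-r)+O(\eta^{2-\epsilon}).$$
This and the second bound in (7.22) prove (c). ∎

**Lemma 3 (Amplification).** *Consider any sequential design. Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto the span of $\xi_1,\dots,\xi_m$. For $t\ge m$, put*
$$\tau_t=\operatorname{tr}(\Pi L_t),\qquad e_t=v_t+\theta S_t/t,\qquad|e_t|^2=\int\|e_t\|^2d\omega .$$
*Then $\tau_m\ge2m$, and*
$$\mathbb E_t\tau_{t+1}\ge\Big(1+\frac\alpha t\Big)\tau_t-C|e_t|\sqrt{\tau_t/t}-R_tt^{-1/2},$$
*where each moment of $R_t$ is bounded uniformly in $m$, $t$ and the design.*

*Proof.* We have $\tau_m\ge\operatorname{tr}(\Pi K_m)=2m$. The projection $\Pi$ is $\mathcal F_t$-measurable, and its range consists of functions of the coins of the first $t$ stages. Hence $\mathbb E_t[Y_i\,\Pi\xi]=\Pi v_{t,i}$.

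Put $\mathsf k=\operatorname{tr}(\Pi K_t)$ and $\mathsf p=\operatorname{tr}(\Pi P_t)=t^{-1}\sum_i\|\Pi S_{t,i}\|^2$. The variables $Y_i/\sqrt2$ are orthonormal. So Bessel's inequality and the Cauchy–Schwarz inequality give
$$\mathbb E_t\|\Pi\xi\|^2\ge\frac12\sum_i\|\Pi v_{t,i}\|^2\ge\frac{\theta^2\mathsf p}{2t}-\theta|e_t|\sqrt{\mathsf p/t},$$
$$\mathbb E_t\langle\Pi\xi,\Pi(Y^\top S_t)\rangle=\sum_i\langle\Pi v_{t,i},\Pi S_{t,i}\rangle\ge-\theta\mathsf p-|e_t|\sqrt{t\mathsf p}.$$
In (7.5), replace $g$ by $Y^\top S_t$, $\|Y\|^2+2h^2$ by $4t$, and $t+1$ by $t$. By (7.2), the resulting error in $\mathbb E_t\Delta\tau$ is at most $R_tt^{-1/2}$. Therefore
$$\mathbb E_t\Delta\tau\ge\frac1t\Big(\alpha\mathsf k+\Big[(1+\alpha)\theta^2-\frac\alpha2(1+2\theta)\Big]\mathsf p\Big)-C|e_t|\sqrt{\mathsf p/t}-R_tt^{-1/2}.$$
The square bracket equals $\alpha^2/2$ by (3.1). Since $\tau_t=\mathsf k+\alpha\mathsf p/2$, the lemma follows. ∎

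**Lemma 4 (Gaussian bound for the first moment).** *For the networks of Theorem 3, $\mathbb E|Y^\top w|\le2/\sqrt\pi$ for every unit vector $w$.*

*Proof.* The Gaussian case is an equality. For the other case, the derivative of $s-3\sin s/(2+\cos s)$ is $(1-\cos s)^2/(2+\cos s)^2\ge0$. So $\sin s/(2+\cos s)\le s/3$ for $s\ge0$, and integration gives $(2+\cos s)/3\ge e^{-s^2/6}$. Since $6\sigma^2\le1$, convexity gives
$$\mathbb Ee^{itY_1}=1-6\sigma^2+6\sigma^2\,\frac{2+\cos(t/\sigma)}3\ge e^{-t^2}.$$
Hence $\mathbb E\cos(tY^\top w)\ge e^{-t^2}$. The result follows from $|y|=\frac2\pi\int_0^\infty(1-\cos ty)\,t^{-2}dt$. ∎

**Lemma 5 (Junge and Xu [9]).** *Let $2\le q<\infty$. Let $(d_k)$ be a finite sequence of self-adjoint random operators with $\mathbb E\|d_k\|_{S_q}^q<\infty$, where $d_k$ is $\mathcal F_{k+1}$-measurable and $\mathbb E_kd_k=0$. Then*
$$\mathbb E\max_t\Big\|\sum_{k<t}d_k\Big\|_{S_q}^q\le C_q\Big(\mathbb E\Big\|\sum_k\mathbb E_kd_k^2\Big\|_{S_{q/2}}^{q/2}+\sum_k\mathbb E\|d_k\|_{S_q}^q\Big).$$

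This is the noncommutative Burkholder inequality of [9], combined with Doob's maximal inequality. The constant does not depend on the dimension.
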